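# Programmatic Reinforcement Learning: Navigating Planar Gridworlds Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Programmatic reinforcement learning represents policies as programs, in the hope that they are short and can be verified. Its theory has been developed on planar polygonal gridworlds, where reachability was taken to be decidable. We prove that it is undecidable, even with a bounded number of regions, each allowing exactly `LEFT` and `RIGHT` or exactly `UP` and `DOWN`. Consequently, no policy language has both decidable verification and winning programs of computably bounded size. For the same gridworlds, we show that reachability is decidable if paths must avoid the vertices of the regions.

## 1 Introduction

In reinforcement learning (RL) a policy is usually stored as a table or a neural network, and neither is easy to inspect. Programmatic RL [5, 19] asks for policies written in a domain specific language (DSL), so that they can be read and formally checked.

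Shabadi, Fijalkow and Matricon [17] began a theory of this subject. Their environments are gridworlds: a square is cut into convex polygons, each offering a cone of moves generated by cardinal directions. They turn a shortest path into a program with polynomially many instructions, whose constants have a bit size bounded in terms of the length of the path. They ask how to verify and learn such programs, and whether giving up optimality makes them smaller. One question underlies these:

> Is there a DSL in which every solvable gridworld has a small winning program, and in which one can check that a program wins?

The plane looks like the right place for a positive answer. Indeed, [17] states that reachability in gridworlds is decidable, referring to [1]. The closest earlier results are the following.

- With one constant velocity per region, reachability is decidable in dimension two and undecidable in dimension three [1].
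- Planar decidability extends to velocities ranging over an angular sector [4, 14].
- Several variants, including systems on surfaces, are tied to reachability for piecewise affine maps of one variable [2, 3]. That problem was raised in [11], and is decidable for injective maps with two pieces [9]. These reductions use features such as handles or jumps, which a gridworld lacks.
- Edge-to-edge reachability is decidable for a class of deterministic systems on surfaces [13].

The planar decision procedures do not cover a region whose cone is a whole line. Such regions belong to the model of [17], and they let a path cross one edge in both directions in an intricate order.

**Contributions.** We answer the question negatively. Our main result (Theorem 1) is that reachability in planar gridworlds is undecidable, already when every cone is a horizontal or vertical line and the number of regions is bounded by a constant. This corrects the decidability statement in [17]. It does not contradict their bound on the number of instructions, which presupposes a path.

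It follows that every DSL with decidable verification either misses some solvable gridworlds or needs programs larger than any computable bound (Corollary 1). Giving up optimality does not help.

Our winning paths begin and end exactly at vertices. We prove that some use of vertices is necessary: in the same class, reachability by paths that avoid them is decidable (Theorem 2).

**Outline.** Section 2 recalls gridworlds and builds the basic gadgets. Section 3 assembles them into *weaves*, which can be simplified by an operation resembling a step of Euclid's algorithm. Section 4 makes these simplifications run a Turing machine, and Section 5 draws the consequences. The remaining proofs are in the appendices.

## 2 Gridworlds

A *gridworld* is a subdivision of a square $[0,\ell]^2$ into finitely many closed convex polygons, called *regions*, together with an initial state and a target region. All coordinates are rational. Each region $R$ has a cone $\mathtt{Actions}(R)$ generated by some of the four cardinal directions.

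A *move* goes from $z$ to $z'$ when both lie in some region $R$ and $z'-z\in\mathtt{Actions}(R)$. A *path* is a finite sequence of consecutive moves. The gridworld is *solvable* if a path leads from the initial state to the target.

A region is *horizontal* if its cone is generated by `LEFT` and `RIGHT`, and *vertical* if it is generated by `UP` and `DOWN`. A gridworld is *two-way* if all its regions are of these two kinds. Cutting a region into convex parts with the same cone does not change which states are reachable, so we do this freely.

**Example 1 (Corridors and blank cells).** A *corridor* is a chain of unit cells joined along their sides. A straight cell is one region, whose direction is that of the corridor. A bend is cut into a horizontal and a vertical triangle along the diagonal from its inner to its outer corner. An agent following the corridor keeps its distance to the walls.

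If we replace the diagonal of a bend by the graph of an increasing piecewise affine bijection of $[0,1]$, the bend applies that bijection to the distance from the inner wall.

A *blank cell* is cut by both diagonals. Its top and bottom triangles are horizontal, and the other two are vertical. The agent moves on concentric squares, so it cannot enter the interior from the boundary.

**Example 2 (Junction).** Let $0<\theta<1$. In the rectangle $[0,3]\times[0,1]$, take the hexagon with vertices
$$(0,\theta),\ (1,0),\ (2,0),\ (3,1-\theta),\ (2,1),\ (1,1).$$
Make it horizontal, and make the four remaining triangles vertical. The horizontal sides of these triangles are the *ports* NW, SW, NE and SE. The points $(0,\theta)$ and $(3,1-\theta)$ are the *cusps*.

Write $\theta=\delta/(a+\delta)$ with $a,\delta>0$. The junction behaves like a rectangle $[0,\delta]\times[0,a]$, with coordinates $(s,y)$, in which the agent moves along lines of slope 1. To see this, identify NW, SE, SW and NE with the left, right, bottom and top sides of the rectangle, by increasing affine maps. The port point identified with $(s,y)$ meets the hexagon at height
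$$\frac{y-s+\delta}{a+\delta}.$$
So two port points are joined exactly when they have the same value of $y-s$. The cusps correspond to the corners $(0,0)$ and $(\delta,a)$.

The junction is invariant under a half-turn. Reflecting it top to bottom exchanges the pairs $\{\mathrm{NW},\mathrm{SE}\}$ and $\{\mathrm{SW},\mathrm{NE}\}$, and replaces $\theta$ by $1-\theta$.

## 3 Weaves

### 3.1 Inspiration

Take two families of closed curves, thicken them into bands, and smooth all crossings in the same way. This is Penner's construction [15]. The trajectories spiral along each band, and removing a full turn of a spiral does not change where they lead. Repeating this is a form of Rauzy induction [16].

We let the unit of length change from band to band, as in the affine laminations of Hatcher and Oertel [10]. Belk, Hyde and Moore [6] found a rational piecewise affine circle map whose induction is periodic. Tan and Wang [18] use induction on integer interval exchanges to prove that a search over parameters is undecidable, although each individual exchange can be analysed. In our construction, the induction of a single planar instance performs the whole computation.

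### 3.2 From weaves to gridworlds

A *diagram* is a finite set of oriented simple closed curves in the plane, called *rings*, with connected union. Each ring is *even* or *odd*. Rings of the same parity are disjoint, and rings of opposite parities cross transversally, finitely often. On each ring, one arc between consecutive crossings is marked as its *seam*. A crossing $c$ of rings $i$ and $i'$ has positive rational weights satisfying
$$\rho_{c,i}\,\rho_{c,i'}=1.$$

A *weave* is a diagram together with a *shape* $(p_i,q_i)\in\mathbb Q_{\ge0}^2\setminus\{(0,0)\}$ for each ring. The *width* and the *drive* of ring $i$ are
$$a_i=3p_i+q_i,\qquad b_i=\sum_{c\text{ on }i}\rho_{c,i}\,a_{i'(c)},$$
where $i'(c)$ is the other ring at $c$. The drive depends only on rings of the opposite parity. A shape $(p,q)$ of width $a$ defines an increasing bijection of $[0,a]$:
$$\varphi(y)=\begin{cases}y/2&0\le y\le 2p,\\ y-p&2p\le y\le 2p+q,\\ 2y-a&2p+q\le y\le a.\end{cases}$$

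To turn a weave into a two-way gridworld, draw the diagram on a large unit lattice as follows.

- A crossing $c$ of an even ring $i$ and an odd ring $i'$ becomes a junction with $\theta=\rho_{c,i}a_{i'}/(a_i+\rho_{c,i}a_{i'})$. Ring $i$ uses the ports NW and SE, and ring $i'$ uses the other two.
- The arcs become mutually non-touching corridors, each with at least one bend. Across a corridor of ring $i$ we use an affine coordinate $y\in[0,a_i]$. It starts at the right-hand wall if $i$ is even, and at the left-hand wall if $i$ is odd.
- One bend of each seam applies the map $\varphi$ of its ring to $y$.
- All other cells are blank, including a margin around the drawing.

Every state outside the closed blank cells lies on exactly one maximal curve along which the agent can move. We call it a *leaf*. A leaf can end only at a cusp. A *connection* is a leaf with a cusp at each end, and its *length* is the number of times it crosses a hexagon.

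Now follow one ring once around, starting after its seam, and put the rectangles of Example 2 side by side. The symmetries of the junction and the equation $\rho_{c,i}\rho_{c,i'}=1$ make this description valid for both parities and both orientations. We obtain the annulus
$$[0,b]\times[0,a],\qquad\text{with }(b,y)\text{ glued to }(0,\varphi(y)),$$
where $a$ and $b$ are the width and drive of the ring, and leaves have slope 1. Its bottom and top sides consist of ports of the rings that cross it. We call the cusps $(0,0)$ and $(b,a)$ the *first* and *last* cusps of the ring.

**Lemma 1.** *Fix a ring of a weave. Take its first cusp as the initial state. As the target, take a triangle of a blank cell that contains its last cusp. If these cusps are joined by a connection, the gridworld is solvable. If the weave has no connection at all, it is not solvable.*

*Proof.* The first statement is immediate. For the second, each face of the diagram has a *courtyard*, the union of the sides of its blank cells. Distinct faces have disjoint courtyards. The two cusps lie in the courtyards on the two sides of the seam, and these are distinct by the Jordan curve theorem.

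By Examples 1 and 2, the only way to leave a courtyard is along the leaf starting at one of its cusps. If there is no connection, this leaf never reaches a blank cell again. ∎

### 3.3 Unwinding

Suppose that $b>p$. Since $\varphi(y)\ge y-p$, a leaf rises by at least $b-p$ on every turn around the annulus. So the annulus is filled by *transits*: pieces of leaves going from a point $(s,0)$ with $0\le s<b$ to a point $(s',a)$ with $0<s'\le b$.

**Example 3 (Plain spiral).** If $p=0$, then $s'\equiv s+a \pmod b$. Replacing $a$ by $a+b$ adds one turn to every transit and preserves its endpoints. If $p=0$ and $a=b$, the first and last cusps are joined by a connection.

The next lemma generalizes this example. It is proved in Appendix A.

**Lemma 2.** *Let $\mathcal W$ and $\mathcal W'$ be weaves on the same diagram that agree on all rings of one parity. Suppose that each ring of the other parity, with drive $b$ and shapes $(p,q)$ in $\mathcal W$ and $(p',q')$ in $\mathcal W'$, satisfies*
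$$w:=b-p'>0,\qquad p=b-2^{-k}w,\qquad q=2^{-k}(q'+jw)$$
*for some integers $j,k\ge0$, not both zero. Then the same pairs of cusps are joined by connections in both weaves, and each connection is strictly shorter in $\mathcal W'$.*

### 3.4 Choosing the weights

We want to prescribe how much each ring drives each other ring. A crossing acts in both directions with reciprocal weights, so this is a Diophantine problem. Appendix B solves it by allowing many crossings.

**Lemma 3.** *There is a constant $C>0$ with the following property. Let $P,Q$ be rationals with a common denominator $D\ge2$ such that*
$$\min(P,Q)\ge12|P-Q|+C\log^3D.$$
*Then there is a finite list of positive rationals whose sum is $P$ and whose reciprocals have sum $Q$.*

## 4 Programming a weave

We first prescribe a sequence of shapes and drives for each ring, following a computation. We then find one diagram in which these shapes produce exactly these drives. Throughout, $\mu\le1/2$ is a small power of two, to be fixed in Section 5.

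### 4.1 Register programs

A *register program* updates a vector $x\in\mathbb Q^n$ in parallel. Each register has one fixed instruction of the three kinds below. In the first, $L$ is a linear form with coefficients $c+c'\mu$, for integers $c,c'$ independent of $\mu$.

| Instruction | New value | $A(x)$ | $W(x)$ | $e$ |
|---|---|---|---|---|
| linear | $L(x)$ | $\mu L(x)$ | $1$ | $0$ |
| pop | $(x(\beta)-\lfloor x(\beta)\rfloor)/\mu$ | $x(\beta)$ | $1$ | $\lfloor x(\beta)\rfloor$ |
| product | $x(\beta)\,x(\gamma)$ | $x(\beta)$ | $1-\mu x(\gamma)$ | $x(\beta)$ |

In each case, $\mu$ times the new value equals $A(x)-eW(x)$. The next lemma uses the standard encoding of stacks by numbers, as in [11], and is proved in Appendix C.

**Lemma 4.** *Fix a universal Turing machine. There is a register program, with distinguished registers $v$ and $H$, with the following property. From $\mu$ and an input word one can compute a vector $x_0$ whose run $x_0,x_1,\dots$ satisfies:*

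1. *All values lie in $[0,2)$, and always $e\in\{0,1\}$.*
2. *The value $v_0\le1$ is a power of two, $v_{m+1}=\mu v_m$, and all entries of $x_m$ are integer multiples of $v_m$.*
3. *The sequence $H_m\in\{0,1\}$ is nondecreasing, with $H_0=H_1=0$. It reaches 1 if and only if the machine halts.*

For $m\ge1$ put $X_m=(x_m,x_{m-1})\in\mathbb Q^{2n}$. Copying is a linear instruction, so every coordinate $\alpha$ of $X_m$ satisfies
$$\mu X_m(\alpha)=A_\alpha(x_{m-1})-e_{m,\alpha}W_\alpha(x_{m-1}).\tag{1}$$
The reason for doubling is that $x_{m-1}$ is part of both $X_{m-1}$ and $X_m$.

### 4.2 The schedule

Each ring receives a shape $(p_t,q_t)$, a width $a_t=3p_t+q_t$ and a drive $b_t$ at every time $t\ge8$ of its parity. They will satisfy
$$p_t=(1-u)w+\mu p_{t+2},\qquad q_t=u(jw+\mu q_{t+2}),\qquad b_t=w+\mu p_{t+2}\tag{2}$$
for suitable *controls* $(u,j,w)$, which vary with $t$. These are the equations of Lemma 2, with $u=2^{-k}$ and $(p',q')=\mu(p_{t+2},q_{t+2})$.

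**Data rings.** There is a ring $(\alpha,r,\pm)$ for each coordinate $\alpha\le2n$, each offset $r\in\{0,\dots,7\}$ and each sign. Its parity is that of $r$. For $m\ge1$ and $T=8m+r$, its controls are:

| Time | $u$ | $j$ | $w$ |
|---|---|---|---|
| $T$ | $\mu v_m$ | $(3\pm X_m(\alpha))/(\mu v_m)$ | $2$ |
| $T-2$ | $1/2$ | $2\pm e_{m,\alpha}$ | $2W_\alpha(x_{m-1})$ |
| $t\in\{T-4,\,T-6\}$ | $1/2$ | $1$ | $2-\mu(4p_{t+2}-q_{t+2})$ |

We start from the *rest shape* $(1-\mu/2,\,1-\mu)$ at time $T+2$ and apply (2) backwards. Writing $A,W$ for $A_\alpha(x_{m-1}),W_\alpha(x_{m-1})$, we get
$$\begin{aligned}
p_T&=2-2\mu v_m+\mu-\tfrac12\mu^2, & q_T&=6\pm2X_m(\alpha)+\mu^2(1-\mu)v_m,\\
p_{T-2}&=W+\mu p_T, & q_{T-2}&=2W\pm A+3\mu+\tfrac12\mu^3(1-\mu)v_m.
\end{aligned}\tag{3}$$
The last formula uses (1), which cancels the nonlinear term $e_{m,\alpha}W$.

The controls in the last row give
$$(p_t,q_t)=(1-\mu\eta/2,\ 1-\mu\eta),\qquad\text{where }\eta=2p_{t+2}-q_{t+2}.\tag{4}$$
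Hence $2p_{T-4}-q_{T-4}=1$, and the shape at time $T-6$ is the rest shape. Since $T-6=(T-8)+2$, consecutive periods fit together.

Read forwards in time, the ring loads the arguments of an instruction and executes it. It shows the result in its width at time $T$, and then erases it by removing a very large number of turns.

**Flag rings.** For each parity and each sign there is one more ring. Put $h_t=H_{\lfloor(t-1)/8\rfloor}$, and set
$$p_t=0,\quad q_t=2(1\pm h_t),\quad u=1,\quad j=1\pm h_t,\quad b_t=w=2-2\mu\bigl(1\pm(h_{t+2}-h_t)\bigr).$$
Substitution verifies (2) in the three possible cases $(h_t,h_{t+2})=(0,0),(0,1),(1,1)$.

**Lemma 5.** *The schedule has the following properties.*

1. *The widths $a_t$ and drives $b_{t-1}$ are affine functions of $X_{\lfloor t/8\rfloor}$. Their coefficients are rational polynomials in $\mu$, depending only on the ring and on $t \bmod 8$.*
2. *At $\mu=0$ these functions become the following. Every drive is $2$, and flag rings have width $2\pm2h_t$. A data ring has widths $12\pm2X_m(\alpha)$, $5\pm A^0_\alpha$, $4$, $4$ at times $T$, $T-2$, $T-4$, $T-6$, where $A^0_\alpha$ is either zero or a single coordinate.*
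3. *If $\mu$ is small enough, independently of the input, then $w>0$, $u\le1$ is a power of two, and $j$ is a nonnegative integer. Moreover, $p_t,q_t\ge0$, $a_t>0$ and $j\ge1$, except for negative flag rings when $h_t=1$.*

*Proof.* At time $T$ the width of a data ring is affine in $X_m$, and its drive is constant. At times $T-2$, $T-4$ and $T-6$, both are affine in $x_{m-1}$, by (2), (3), (4) and $v_m=\mu v_{m-1}$. For $T-6\le t\le T-1$, the index $\lfloor t/8\rfloor$ is $m-1$ or $m$, and which one depends only on $r$ and $t\bmod8$. In both cases $X_{\lfloor t/8\rfloor}$ contains $x_{m-1}$. For flag rings, $h_{t-1}$, $h_t$ and $h_{t+1}$ are coordinates of $X_{\lfloor t/8\rfloor}$. This proves item 1.

Item 2 follows by substitution, since $W=1$ at $\mu=0$.

For item 3, the entries of $X_m$ lie in $[0,2)$ and are multiples of $v_m$, which gives the claims on $j$. They are bounded, so $w=2+O(\mu)$ uniformly. Positivity of the data shapes then follows from (2). ∎

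### 4.3 Coupling the rings

There are $N=16n+2$ rings of each parity. Let $\mathbf a_t,\mathbf b_t\in\mathbb Q^N$ list their widths and drives at time $t$, and put $S=100n+4$.

**Lemma 6.** *There are $N\times N$ matrices $M_0,M_1$ with entries in $\mathbb Q(\mu)$, all tending to $2/S$ as $\mu\to0$, such that for all small $\mu$, all inputs and all $t\ge8$,*
$$\mathbf b_t=M_{t\bmod2}\,\mathbf a_{t+1}.$$

*Proof.* Fix a parity. Consider vectors $\xi=(c_r,Y_r)_r$ with one block in $\mathbb Q\times\mathbb Q^{2n}$ for each of the four residues $r \bmod 8$ of this parity. For $t$ of this parity, let $\xi_t$ have $(1,X_{\lfloor t/8\rfloor})$ in block $t\bmod8$, and zeros elsewhere. Lemma 5 gives matrices $Z,B$, polynomial in $\mu$, with
$$\mathbf a_t=Z\xi_t,\qquad\mathbf b_{t-1}=B\xi_t.$$

Let $\kappa(\xi)=\sum_rc_r$. Every row of $B(0)$ equals $2\kappa$. In the sum of the rows of $Z(0)$ the signed terms cancel, leaving
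$$\bigl(2n\cdot2\cdot(12+5+4+4)+4\bigr)\kappa=S\kappa.$$
So $B(0)=JZ(0)$, where $J$ is the matrix with all entries $2/S$.

Next, $Z(0)$ is injective. If $Z(0)\xi=0$, the rows $(\alpha,r,\pm)$ give
$$12c_r+5c_{r-2}+4c_{r-4}+4c_{r-6}=0,\qquad 2Y_r(\alpha)+A^0_\alpha(Y_{r-2})=0.$$
Summing the first equation over $r$ gives $\kappa(\xi)=0$. It then reads $8c_r=-c_{r-2}$, so all $c_r$ vanish. The second equation shows that the largest $|Y_r(\alpha)|$ is at most half of itself, so all $Y_r$ vanish.

Therefore $Z^{\mathsf T}Z$ is invertible near $\mu=0$, and we can set
$$M=J+(B-JZ)(Z^{\mathsf T}Z)^{-1}Z^{\mathsf T}.$$
Then $MZ=B$ and $M(0)=J$. Doing this for both parities proves the lemma. ∎

## 5 The limits of programmatic policies

**Theorem 1.** *There is a constant $n_0$ such that solvability is undecidable for two-way gridworlds with at most $n_0$ regions. More precisely, it is complete for the recursively enumerable sets.*

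*Proof.* Solvability is recursively enumerable, because the existence of a path through a given sequence of regions is a linear program. We reduce from the halting problem of the machine in Lemma 4.

*The diagram.* Let $\nu=2^{-L}$ and $\mu=\nu^2$. For an even ring $i$ and an odd ring $i'$, put
$$P=\frac{M_0(i,i')}{4\nu},\qquad Q=\frac{M_1(i',i)}{4\nu}.$$
As $L\to\infty$, both are asymptotic to $2^L/(2S)$. They are values of fixed rational functions at $2^{-L}$, so they have a common denominator $2^{O(L)}$. Fix $L$ large enough for Lemmas 5 and 6 to hold and for Lemma 3 to apply to all pairs $(i,i')$.

Draw the even rings as boundaries of long thin horizontal rectangles, and the odd rings as boundaries of vertical ones, so that each even ring crosses each odd ring four times. A small wiggle turns one crossing into three. We can therefore give $i$ and $i'$ four crossings for each entry $\rho$ of the list from Lemma 3, with weights $\rho_{c,i}=\rho$ and $\rho_{c,i'}=1/\rho$.

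In any weave on this diagram, the even drives are $M_0/\nu$ times the odd widths, and the odd drives are $M_1/\nu$ times the even widths. The diagram does not depend on the input.

*The weaves.* Given an input word, let $\tau$ be the least $t$ with $h_{t+2}=1$, or $\infty$ if the machine does not halt. If finite, $\tau$ is odd and at least 15. For each integer $t$ with $8\le t\le\tau$, define a weave $\mathcal W_t$ as follows:

- rings of the parity of $t$ have shape $\nu^t(p_t,q_t)$;
- the other rings have shape $\nu^{t+1}(p_{t+1},q_{t+1})$.

These shapes are nonzero by Lemma 5. By Lemma 6, the rings of the parity of $t$ have drives $\nu^t\mathbf b_t$.

For $t<\tau$, passing from $\mathcal W_t$ to $\mathcal W_{t+1}$ replaces $\nu^t(p_t,q_t)$ by $\nu^t\mu(p_{t+2},q_{t+2})$ and leaves the other rings unchanged. By (2) and Lemma 5, Lemma 2 applies to this pair.

*The reduction.* Output the gridworld of $\mathcal W_8$, with the initial state and target that Lemma 1 assigns to the odd negative flag ring. It is computable from $x_0$ and $x_1$. Its number of regions is bounded in terms of the diagram alone.

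Suppose that the machine halts. In $\mathcal W_\tau$ the chosen ring has $p=0$, and its width and drive both equal $2\nu^\tau$. By Example 3 its first and last cusps are joined by a connection. By Lemma 2 they are also joined in $\mathcal W_8$, so the gridworld is solvable.

Suppose that the machine does not halt. A connection in $\mathcal W_8$ would give connections of strictly decreasing lengths in $\mathcal W_9,\mathcal W_{10},\dots$, which is impossible. By Lemma 1 the gridworld is not solvable. ∎

Whenever one of these gridworlds is solvable, the same policy wins it: enter the hexagon, and never turn back. Verifying this single one-loop policy is therefore undecidable. Changing the language cannot remove the obstacle.

By a *DSL* we mean any set of binary words, called programs, with a relation "$\pi$ wins $G$" that holds only if the gridworld $G$ is solvable. It is *verifiable* if this relation is decidable. We write $|G|$ for the bit size of $G$.

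**Corollary 1.** *Let $f$ be a computable function. Among solvable two-way gridworlds with at most $n_0$ regions:*

1. *some $G$ has no path to the target with at most $f(|G|)$ moves;*
2. *for every verifiable DSL, some $G$ is won by no program with at most $f(|G|)$ bits.*

*Proof.* Otherwise we could decide solvability by testing all sequences of at most $f(|G|)$ regions, or all words of at most $f(|G|)$ bits. ∎

Call a path *regular* if none of its moves contains a vertex of a region. The paths in Theorem 1 start and end at cusps, so they are not regular. This is unavoidable.

**Theorem 2.** *It is decidable whether a two-way gridworld has a regular path from the initial state to the target.*

The proof is in Appendix D. It shows that a beam of parallel trajectories that is never split must stop or eventually repeat a fixed cycle of edges. A single trajectory, in contrast, can follow an arbitrary computation.

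## 6 Conclusions and future work

Two dimensions and two kinds of regions suffice for undecidability. On the full class of planar gridworlds, a policy language must therefore give up expressivity, succinctness or verifiability.

Theorem 2 suggests where to look for positive results. Does it extend to arbitrary cones, and what is the complexity of the problem it decides? We have not tried to reduce $n_0$, which is very large. We also do not know whether some fixed gridworld has an undecidable set of winning rational states.

## A Correctness of unwinding: Proof of Lemma 2

Consider one ring, and put $F=\varphi+b$. For the transit starting at $(s,0)$, set $y_0=b-s\in(0,b]$, and $y_{l+1}=F(y_l)$ as long as $y_l<a$. Let $K$ be the first index with $y_K\ge a$. The transit crosses the seam $K$ times and ends at $(b-(y_K-a),\,a)$. So its endpoint is determined by the *overshoot* $y_K-a$.

We compare a shape $(p',q')$, with $w=b-p'>0$, to two larger shapes. Primes refer to the smaller shape, and both transits start with the same $y_0$.

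**First operation: $(p,q)=(p',\,q'+w)$.** Here $a=a'+w$, and
$$F=F'\text{ on }[0,2p],\qquad F(y)=y+w\text{ on }[2p,2p+w],\qquad F(y+w)=F'(y)+w\text{ on }[2p,a'].$$
Let $m\le K'$ be the first index with $y'_m\ge2p$. Both $y_0\le p+w$ and $F'(2p)=2p+w$ hold, so $y'_m\le2p+w<a$.

Thus $y_l=y'_l$ for $l\le m$, and $y_{l+1}=y'_l+w$ for $m\le l\le K'$. The overshoot is unchanged and $K=K'+1$.

**Second operation: $(p,q)=((b+p')/2,\ q'/2)$.** This halves both $b-p'$ and $q'$, and gives $a=(3b+a')/2$. Let $g(y)=y/2+b$. It sends the three intervals defining $\varphi'$ into the corresponding intervals for $\varphi$. On these intervals, $F\circ g$ and $g\circ F'$ both equal, respectively,
$$\frac y4+\frac{3b}2,\qquad\frac{y-p'+3b}2,\qquad y+\frac{3b-a'}2.$$
Since $y_0\le b\le2p<a$, we have $y_1=g(y_0)$. Also $g(y)<a$ whenever $y<a'+b$. Hence $y_{l+1}=g(y'_l)<a$ for all $l\le K'$.

Finally $y_{K'+1}\ge g(a')\ge2p+q$, so
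$$y_{K'+2}-a=2g(y'_{K'})+b-2a=y'_{K'}-a'.$$
The overshoot is unchanged and $K=K'+2$.

**Conclusion.** The shape in the lemma results from $j$ first operations followed by $k$ second operations. So every transit has the same endpoints in both weaves, and makes $j+2k>0$ more turns in $\mathcal W$.

Every junction belongs to exactly one ring of the modified parity. A connection is therefore a nonempty sequence of transits of these rings, each followed in one direction or the other. Consecutive transits are linked by corridors of the unmodified rings. These links are the same in both weaves, and so are the positions of ports and cusps on the bottom and top of each annulus. Hence connections correspond, and each one crosses strictly more hexagons in $\mathcal W$. ∎

## B Sums and sums of reciprocals: Proof of Lemma 3

Let $\mathcal R$ be the set of finite sums of vectors $(\rho,1/\rho)$ with $\rho\in\mathbb Q_{>0}$. It contains $(1,1)$ and
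$$(12,13)=3\cdot(3,\tfrac13)+6\cdot(\tfrac12,2),$$
and by symmetry $(13,12)$. So it contains every integer pair $(P',Q')$ with $\min(P',Q')\ge12|P'-Q'|$. It now suffices to find an element of $\mathcal R$ of size $O(\log^3D)$ that is congruent to $(P,Q)$ modulo $\mathbb Z^2$.

Let $d$ be the least even integer with $2^d\ge2D$. Put $g=d+1$ and $\lambda=g/d$, so that $\lambda^d<3$. Let $\Lambda=(dg)^{-d}\,\mathbb Z$.

**Removing the denominator $D$.** Choose $k\le d$ with $\sigma=2^k/D\in[1,2)$. Choose $P_0\equiv P\pmod1$ with $P_0/\sigma\in[3d^2,3d^2+1]$. Then $P_0/\sigma\in d^{-d}\,\mathbb Z$, and we can write
$$P_0/\sigma=\sum_{i=0}^dm_i\lambda^i,\qquad m_0\in\mathbb Z,\quad m_1,\dots,m_d\in\{0,\dots,d-1\}.$$
Indeed $g\equiv1\pmod d$, so choosing $m_d,\dots,m_1$ in turn removes one factor $d$ from the denominator each time. The terms with $i\ge1$ sum to less than $3d^2$, so $m_0\ge0$.

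The vector $\sum_i m_i(\sigma\lambda^i,\sigma^{-1}\lambda^{-i})\in\mathcal R$ has size $O(d^2)$. Its first coordinate is $P_0$, and its second lies in $\Lambda$. Subtract it from $(P,Q)$, together with the symmetric vector built for $Q$. What remains lies in $\Lambda^2$.

**Representing $\Lambda^2$ modulo $\mathbb Z^2$.** Let $E_i=(\lambda^i,\lambda^{-i})$ for $|i|\le d$. Then
$$gE_{i+1}-dE_i=\bigl((2d+1)\lambda^i/d,\ 0\bigr).$$
For $i=d-1$ and $i=-d$, the first coordinate has reduced denominator $d^d$ and $g^d$ respectively. Together with the symmetric statement, this shows that the $E_i$ generate the group $\Lambda^2/\mathbb Z^2$.

Write the remainder as an integer combination of the $E_i$, modulo $\mathbb Z^2$. The relation
$$dg\,(E_{i+1}+E_{i-1})=(d^2+g^2)E_i$$
lets us reduce the coefficients of $E_{\pm d},\dots,E_{\pm2}$ into $[0,dg)$ in that order, each time changing only coefficients with smaller $|i|$. The last three coefficients can also be reduced, since $E_0$ and $dgE_{\pm1}$ are integral. The result lies in $\mathcal R$ and has size $O(d^3)=O(\log^3D)$. ∎

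## C Simulating a Turing machine: Proof of Lemma 4

We may assume that the tape alphabet is $\{0,1\}$, with blank $0$. We also assume that the halting state has no transitions and is not the initial state.

Store the control state in indicator registers $\sigma_s$. Store the two halves of the tape as finite sums $l,r$ of the form $\sum_{k\ge0}e_k\mu^k$, with the scanned symbol first in $r$. Such a sum lies in $[0,2)$ and has integer part $e_0$. One machine step is computed as follows.

1. Pop $l$ and $r$, obtaining $l'$ and $r'$. The popped symbols are $e_l=l-\mu l'$ and $e_r=r-\mu r'$.
2. Compute $\chi_{s,1}=\sigma_se_r$, $\chi_{s,0}=\sigma_s-\chi_{s,1}$ and $o=\sum_s\sigma_s$.
3. For each transition, with written symbol $c$, compute the candidate new halves. They are $(co+\mu l,\ r')$ for a right move, and $(l',\ e_l+\mu(co+\mu r'))$ for a left move. The last expression takes two linear instructions.
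4. Multiply each candidate by the indicator $\chi$ of its transition, and add the results. Each new state indicator is a sum of indicators $\chi$.

All values lie in $[0,2)$. In each product we put the indicator first, so that $e\in\{0,1\}$.

Insert copy instructions so that this circuit has layers, each reading only the previous one, and identify the output layer with the input layer. Start with the initial configuration in the input layer and zeros in the others. All instructions send zero inputs to zero, so at most one layer is nonzero at any time. After the halting state appears, the next configuration is zero.

Add the linear instructions $H\leftarrow H+\sigma_{\mathrm{halt}}$ and $v\leftarrow\mu v$, where $\sigma_{\mathrm{halt}}$ is read in the input layer. Start with $H_0=0$ and $v_0=\mu^k$, where $k$ is the input length. Items 1 and 3 follow. For item 2, both $1/\mu$ and $1/v_m$ are integers, so every instruction sends multiples of $v_m$ to a multiple of $\mu v_m$. ∎

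## D Deciding regular reachability: Proof of Theorem 2

An *edge* is a segment between consecutive vertices of the subdivision. It is a *rail* if it is parallel to the direction of an adjacent region, so that the agent can slide along it. It is a *stop* if it is a rail, bounds the target, or lies on the boundary of the square.

As for linear involutions [7], we record positions together with headings. Let $E$ be the set of pairs $(z,R)$ in which $R$ is a region other than the target, and $z$ is interior to an edge of $R$ transverse to the direction of $R$. This is a finite union of bounded open intervals.

Starting at $(z,R)$, cross $R$. Let $\Sigma\subset E$ be the finite set from which this leads to a vertex. If it leads to the interior of an edge that is not a stop, let $f(z,R)$ be the arrival point paired with the region beyond.

The partial map $f$ is injective. On each component of $E\setminus\Sigma$, called a *piece*, either $f$ is affine or all points arrive at the same stop. The *itinerary* of a point is its sequence of pieces.

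Let $E_0$ be the part of $E$ on stops. It is disjoint from the image of $f$, so the sets $f^n(E_0)$ are pairwise disjoint.

**Lemma 7.** *Let $J_0\subset E_0$ be a nonempty open interval such that every image $J_n=f^n(J_0)$ is defined and lies in a piece. Then its itinerary is eventually periodic.*

The proof combines a recurrence argument in the style of Maier [12] with a length argument in the style of Denjoy [8].

*Proof.* Suppose not. Let $K_n\supset J_n$ be the interval of all points with the same itinerary as $J_n$. These intervals are pairwise disjoint, so only finitely many share an endpoint with a piece. Fix $m$ beyond all such indices. By continuity, the endpoints of $K=K_m$ follow its itinerary too, so $K$ is compact.

Let $U_l$ be the open interval of points sharing their first $l$ pieces with $K$. These intervals decrease to $K$.

*Each $U_l$ contains some $J_n$ with $n>m$.* The right endpoints of the $U_l$ approach $\max K$ strictly from above. For large $l$, the orbit of such an endpoint ends in $\Sigma$. So infinitely many distinct endpoints lie on a single backward orbit.

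Fix one of the intervals, $U=U_{l'}$. Infinitely many of these endpoints lie in $U$ and return to $U$ under $f$. The first return time to $U$ takes only finitely many values. Indeed, it can change only at points whose orbit meets $\Sigma$ or an endpoint of $U$ before returning, and there are finitely many such points by injectivity.

Infinitely many of our endpoints therefore share a return time $k\ge1$. By continuity, $f^k(\max K)\in\overline U$. For $l'$ large we have $\overline U\subset U_l$. Then $K_{m+k}$ meets $U_l$, and so is contained in it.

*These returns are not small.* Follow the trajectory $\gamma$ through the midpoint of $J_m$. It started at a stop and never ends, so it does not meet itself. Let $n_l>m$ be the first time it crosses the segment $U_l$ again, in either direction.

It never crosses the segment $K$ again. In the same direction this would contradict the disjointness of the $K_n$. In the opposite direction, a point of $K$ would retrace $\gamma$ back to its stop and so have a finite orbit. Hence $n_l\to\infty$.

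Close the arc of $\gamma$ between times $m$ and $n_l$ by a subsegment of $U_l$. This gives a Jordan curve, and along any segment transverse to a Jordan curve the crossings alternate in direction. So the signed number of times the arc crosses any edge is bounded by an absolute constant. For the edge containing $U_l$, apply this to the two parts outside the closing segment.

Measure the width of the beam swept by $J_0$ perpendicularly to its motion. Crossing an edge multiplies this width by a constant depending on the edge, and crossing it the other way divides by the same constant. Therefore $|J_{n_l}|\ge c\,|J_m|$ for some $c>0$ independent of $l$. But the $J_n$ are disjoint and $E$ has finite length, a contradiction. ∎

**The algorithm.** Iterate $f$ on the intervals of $E_0$. Whenever an image contains a point of $\Sigma$, split the interval at its preimage and record that finite orbit. This happens at most $|\Sigma|$ times. Finish with an interval when it arrives at a stop.

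Also finish with an interval when it passes the following test. For some $m<n$ already computed, with $J_m$ and $J_n$ in the same piece, let $I$ be the interval of points following the same $n-m$ pieces as $J_m$. Let $g$ be the affine map equal to $f^{n-m}$ on $I$. The test asks whether $g^k(J_m)\subset I$ for all $k\ge0$.

This test is decidable, since orbits of $g^2$ are monotone with computable, possibly infinite, limits. If it succeeds, the interval never arrives at a stop. By Lemma 7, every interval that runs forever without being split eventually passes it. So the procedure terminates.

We now know which pairs of stops are joined by a trajectory that meets no vertex and no stop in between. We can also decide whether a given rational element of $E$ lies in $\bigcup_nf^n(E_0)$, and from which stop it comes. Apart from finitely many intervals and points, this asks whether a number lies in $g^k(J)$ for some $k$, which is decidable for the same reason.

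If the initial state is in the target or is a vertex, the answer is immediate. If it is on a rail, start from that rail. Otherwise, apply the membership test to both ends of the chord through the initial state in the direction of its region. This finds the stops it reaches directly.

Between stops, a regular path can only move back and forth along one trajectory. It can change trajectory only on a rail, where it can reach every interior point. So a regular path to the target exists if and only if, in the finite graph of stops just computed, an edge of the target can be reached with only rails as intermediate stops. ∎
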